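# Sharp limits on minimax designs obtained by clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax clustering, introduced by Mak and Joseph, builds an $n$-point design on a convex region in $\mathbb R^p$ by minimizing the $q$-th moment of the distance from a uniform random point to the design. We determine how much is lost by using this moment in place of the maximum distance. For all $n\ge1$, $p\ge2$ and $q\ge2$, the worst ratio over convex bodies between the covering radius of a global minimizer and that of a minimax design lies between $(2n)^{(p-1)/(p+q)}$ and 24 times this value. The factor 24 becomes $1+o(1)$, uniformly in $n$, when $q/p$ tends to $0$ or $\infty$. The lower bound holds for every fixed point of the clustering iteration on a sufficiently thin simplex. Consequently, for small $\epsilon$, the exponent needed to guarantee a ratio $1+\epsilon$ has exact order $(p/\epsilon)\log(n/\epsilon)$. On the unit simplex, the ratio for global minimizers has exact order $p^{p/(p+q)}$ when $n\ge6^p$. Finally, we show that the growth of the ratio comes from uniform sampling. Every convex body carries a distribution, independent of $n$ and $q$, whose globally optimal clustering designs are minimax up to an absolute constant.

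## 1 Introduction

The *covering radius* of a design on a region $\mathcal X\subseteq\mathbb R^p$ is the largest distance from a point of $\mathcal X$ to the design. A *minimax design* (Johnson et al., 1990) makes this radius as small as possible. Such designs are wanted when no part of the region may be neglected, as in emulating a computer code or placing sensors.

Since the covering radius is hard to optimize, Mak and Joseph (2018) replace the largest distance by the $q$-th moment of the distance under the uniform distribution. They minimize this moment by a version of Lloyd's algorithm, called *minimax clustering*, and use particle swarm optimization (PSO) to escape local minima. The method is proposed for arbitrary bounded convex regions, and $q=10$ is suggested on the basis of simulations. Their theory treats the computation of the new objective, and leaves open how well its minimizers cover $\mathcal X$.

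In this paper we answer that question for all $n$, and all $p,q\ge2$. In the worst case, an exact minimizer misses the minimax radius by a factor of order
$$(2n)^{(p-1)/(p+q)} .$$
Better initialization or better global search for the same objective cannot remove this factor, because on our example every fixed point of the iteration incurs it. The factor can be made bounded by taking $q$ of order $p\log(2n)$. It can also be made bounded by changing the sampling distribution, after which even $q=2$ suffices in every dimension.

These results concern the clustering objective and its fixed points. The full algorithm of Mak and Joseph ends with a heuristic post-processing step on a sampled minimax criterion, which our theorems do not cover.

Section 2 gives definitions, earlier results and a motivating example. Section 3 presents the matching worst-case bounds. Section 4 treats the hypercube, ball and simplex. Section 5 introduces *covering distributions*, and Section 6 discusses open questions. Proofs are in the Appendix.

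## 2 Background and motivation

Throughout, $p\ge2$, $q\ge2$, and $\mathcal X\subseteq\mathbb R^p$ is a convex body, that is, a compact convex set with nonempty interior. We write $\mu$ for the uniform distribution on $\mathcal X$ and $B(x,t)$ for a closed Euclidean ball. A design $\mathcal D=\{m_i\}_{i=1}^n$ consists of $n$ points of $\mathcal X$, with repeats allowed. Put
$$d(x,\mathcal D)=\min_i\|x-m_i\|,\qquad h(\mathcal D)=\max_{x\in\mathcal X}d(x,\mathcal D),\qquad h_n(\mathcal X)=\min_{\mathcal D}h(\mathcal D).$$

**Definition 1.** Let $\nu$ be a probability distribution on $\mathcal X$. An $n$-point design is *$\nu$-optimal* if it minimizes
$$\int_{\mathcal X} d(x,\mathcal D)^q\,d\nu(x). \tag{1}$$
It is a *$\nu$-fixed point* if there is a Borel partition $V_1,\dots,V_n$ of $\mathcal X$, with $m_i$ a nearest design point to each $x\in V_i$, such that
$$\int_{V_i}\|x-m_i\|^{q-2}(x-m_i)\,d\nu(x)=0,\qquad i=1,\dots,n. \tag{2}$$

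Equation (2) says that $m_i$ minimizes the $q$-th moment of its cluster. Thus fixed points are the designs left unchanged by an exact step of minimax clustering. Every optimal design is a fixed point, since projecting a center onto $\mathcal X$ never increases (1). The case $q=2$ is k-means, for which $\mu$-optimal designs are the principal points of Flury (1990).

**Definition 2.** The *worst-case ratio* $\rho(n,p,q)$ is the supremum of $h(\mathcal D)/h_n(\mathcal X)$ over all convex bodies $\mathcal X\subseteq\mathbb R^p$ and all $\mu$-optimal $n$-point designs $\mathcal D$.

Covering a diameter of $\mathcal X$ shows that $\operatorname{diam}\mathcal X\le2n\,h_n(\mathcal X)$. Hence no design has a ratio above $2n$. We use the abbreviations
$$\tau=p+q,\qquad \alpha=\frac{p-1}{p+q},\qquad \beta=\frac{p}{p+q}.$$

### 2.1 Existing results

Two kinds of results support the use of (1). First, for fixed $\mathcal X$ and $n$, optimal designs become minimax as $q\to\infty$ (Graf and Luschgy, 2000, Section 10). The design literature accordingly treats (1) as a regularized covering radius; see Zhigljavsky and Noonan (2022) and Pronzato and Zhigljavsky (2026), and Pronzato (2017) for related relaxations. This limit does not say how large $q$ must be.

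Second, for fixed $\mathcal X$ and $q$, $\mu$-optimal designs have covering radius of the best order $n^{-1/p}$ (Gruber, 2004; Graf et al., 2008, 2012). The constants there depend on $\mathcal X$, $p$ and $q$. These are the closest results to ours, and we use the point-exchange argument of Graf et al. (2008). We know of no earlier determination of $\rho(n,p,q)$, or of a dimension-free result like Theorem 4.

### 2.2 Motivating example: One dominant input

One test region of Mak and Joseph is the unit simplex $A_p=\{y:0\le y_1\le\dots\le y_p\le1\}$. Suppose that the first $p-1$ inputs have weak effects, and that distances are measured after scaling these inputs by a small $\delta>0$. The region becomes
$$\mathcal X_\delta=\{(\delta y_1,\dots,\delta y_{p-1},y_p):y\in A_p\}.$$
This is nearly a unit segment, so its minimax radius is about $1/(2n)$.

Under $\mu$, however, the last coordinate has density $pt^{p-1}$. The classical point-density rule of quantization (Graf and Luschgy, 2000) predicts design points with density proportional to $t^{(p-1)/(q+1)}$. That leaves a gap of order $n^{-(q+1)/(p+q)}$ at the origin. Fort and Pagès (2002) study scalar quantizers of such power densities in detail. We next give an inequality of this form that holds for every $n$, $p$ and $q$, and then show that no convex body is much worse.

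## 3 Worst-case performance of minimax clustering

### 3.1 A lower bound for all fixed points

**Theorem 1.** *Fix $n\ge1$, $p\ge2$ and $q\ge2$, and set*
$$\bar v=\Big(1+\frac q{p-1}\Big)^{-(p-1)/q},\qquad \gamma=\max\Big\{(2n)^\alpha,\ \frac2{1+\bar v}\Big\}.$$
*The following holds for all sufficiently small $\delta>0$. If $\nu$ is a distribution on $\mathcal X_\delta$ with $|\nu(x_p\le t)-t^p|\le\delta$ for all $t\in[0,1]$, then every $n$-point $\nu$-fixed point satisfies*
$$h(\mathcal D)\ge\gamma\,h_n(\mathcal X_\delta).$$

The condition holds for $\nu=\mu$, so $\rho(n,p,q)\ge\gamma$. It also holds for the empirical distribution of the first $N$ terms of any sequence uniformly distributed in $\mathcal X_\delta$, once $N$ is large. The theorem therefore applies to the sampled algorithm run to an exact fixed point, even when it starts from a minimax design.

For example, with $n=100$, $p=8$ and $q=10$, every fixed point has more than 7.8 times the minimax radius. For the same $n$ and $p$, a guarantee of 10% accuracy on all convex bodies requires $q>381$.

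### 3.2 A matching upper bound

**Theorem 2.** *For all $n\ge1$, $p\ge2$ and $q\ge2$,*
$$(2n)^\alpha\le\rho(n,p,q)\le K\,(2n)^\alpha,\qquad K=\frac{(300\,\tau^3)^{1/\tau}}{\beta^{\beta}(1-\beta)^{1-\beta}}.$$
*Here $K\le24$, and $K\to1$ whenever $q/p\to0$ or $q/p\to\infty$.*

Since $K$ does not involve $n$, the thin simplex is asymptotically the worst convex body in both limits, uniformly in the design size. The first limit includes a fixed $q$ in high dimensions. There, for fixed $n$, the ratio tends to $2n$, which is the guarantee available for an arbitrary design.

The second limit determines how $q$ should be chosen.

**Corollary 1.** *There are absolute constants $c,C>0$ with the following property. For $n\ge1$, $p,q\ge2$ and $0<\epsilon\le1/10$, the inequality $\rho(n,p,q)\le1+\epsilon$ holds if*
$$q\ge C\,\frac p\epsilon\log\frac n\epsilon,$$
*and fails if $q<c\,(p/\epsilon)\log(n/\epsilon)$. Moreover, if $n\to\infty$ and $q/\{(p-1)\log n\}\to b\in(0,\infty)$, then $\rho(n,p,q)\to e^{1/b}$.*

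## 4 Minimax clustering on the hypercube, ball and simplex

The region in Theorem 1 depends on $n$. We now consider the three standard regions used in the simulations of Mak and Joseph.

**Theorem 3.** *Let $n\ge1$, $p,q\ge2$, and let $\mathcal D$ be a $\mu$-optimal $n$-point design on $\mathcal X$.*

*(a) If $\mathcal X$ is the unit hypercube or the unit ball, then $h(\mathcal D)\le33\,h_n(\mathcal X)$.*

*(b) If $\mathcal X=A_p$, then $h(\mathcal D)\ge p^{\beta-1/2}n^{-1/p}/150$. If also $n\ge6^p$, then*
$$\frac{p^{\beta}}{408}\le\frac{h(\mathcal D)}{h_n(A_p)}\le33\,p^{\beta}.$$

A fixed $q$ thus gives a bounded ratio on the hypercube and ball in all dimensions. On the simplex, a ratio bounded uniformly in $p$ and $n$ requires $q$ to be at least of order $p\log p$.

The loss on the simplex does not need exponentially many points. For fixed $q$ and $n\le6^p$, part (b) gives a covering radius of order $\sqrt p$, the same order as for a single point. In contrast, the grid used in the proof reaches $\sqrt p/(2k)$ with at most $(p+1)^{k-1}$ points.

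## 5 Covering distributions

In both examples, the uniform distribution puts too little mass near a sharp vertex. For one given $n$, this could be corrected by putting equal mass on the points of a minimax design. It is less clear that one distribution can serve all design sizes.

**Definition 3.** A distribution $\nu$ on $\mathcal X$ is a *covering distribution* with constant $C$ if
$$\nu\big(B(x,C\,h_n(\mathcal X))\big)\ge\frac1n\qquad\text{for all }x\in\mathcal X\text{ and all }n\ge1 .$$

General compact sets need not have one. On $\{0\}\cup\{2^{-i}:i\ge0\}$, the point $2^{-i}$ would need mass at least $1/(i+O(1))$, and these masses are not summable. Convexity removes this obstruction, with a constant independent of the dimension.

**Theorem 4.** *Every convex body $\mathcal X\subseteq\mathbb R^p$ has a covering distribution $\nu$ with constant 224. For this $\nu$, every $n\ge1$ and every $q\ge2$, each $\nu$-optimal $n$-point design satisfies*
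$$h(\mathcal D)\le672\,h_n(\mathcal X).$$

In particular, the principal points of $\nu$ are minimax up to an absolute constant for every $n$. Those of $\mu$ can miss by the factor $(2n)^{(p-1)/(p+2)}$.

Mixing uniform distributions on nets is a familiar way to spread mass at every scale; see, for example, Ghosal et al. (2000). By itself it loses an unbounded factor, because the weights must be summable over all scales. We avoid this loss by grouping the scales according to an effective dimension $k$ of $\mathcal X$. A single $k$-dimensional distribution serves all but $2k+2$ of the dyadic scales in the $k$-th group. Enlarging the balls by a constant then gains a factor $7^k$, which pays for the weights.

## 6 Discussion

With uniform sampling, the worst-case cost of replacing the covering radius by a $q$-th moment has order $n^{(p-1)/(p+q)}$. With a covering distribution, it is bounded by an absolute constant.

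Several questions remain. We have not optimized the constants, and Theorem 4 does not provide an efficient sampler, so a practical covering distribution for polytopes would be useful. Theorem 2 leaves the leading constant open when $q$ is comparable to $p$. Finally, our upper bounds are for global minimizers, and we do not know whether they extend to local minimizers.

## Appendix: Proofs

We write $r=h_n(\mathcal X)$, $L=\operatorname{diam}\mathcal X$ and $\Lambda=L/(2r)\le n$. For the design under study, $R=h(\mathcal D)$, and $x_0\in\mathcal X$ is a point with $d(x_0,\mathcal D)=R$.

A set is *$\sigma$-separated* if its pairwise distances exceed $\sigma$. A maximal $\sigma$-separated subset of a set covers it with radius $\sigma$. The volume of the unit ball in $\mathbb R^k$ is $\omega_k\le(2\pi e/k)^{k/2}\le(5/\sqrt k)^k$.

### Proof of Theorem 1

**Lemma 1.** *Let $k\le n$ and $0\le t_1<\dots<t_k\le1$. Put $b_0=0$, $b_k=1$ and $b_j=(t_j+t_{j+1})/2$ for $0<j<k$. Suppose that*
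$$\int_{b_{j-1}}^{b_j}|t-t_j|^{q-2}(t-t_j)\,t^{p-1}\,dt=0,\qquad j=1,\dots,k. \tag{A.1}$$
*Then $2nt_1>\gamma$.*

*Proof (Lemma 1).* Put $a=p-1$, $c=2a/(q+1)$ and $\kappa=1+c/2=1/(1-\alpha)$. By (A.1), each $t_j$ is interior to its interval. Write $b_{j-1}=t_j(1-u_j)$ and $b_j=t_j(1+v_j)$, where $0<u_j\le1$, $v_j>0$ and $u_1=1$. Then (A.1) becomes
$$\int_0^{u_j}s^{q-1}(1-s)^a\,ds=\int_0^{v_j}s^{q-1}(1+s)^a\,ds. \tag{A.2}$$

The substitution $w=s/(1+cs)$ gives
$$\int_0^{u_j/(1+cu_j)}w^{q-1}(1+w)^a\,dw=\int_0^{u_j}s^{q-1}\left\{\frac{1+(c+1)s}{(1+cs)^{1+2/c}}\right\}^a ds .$$
The expression in braces is at least $1-s$ on $[0,1)$. Indeed, the logarithm of its ratio to $1-s$ vanishes at $0$ and has derivative
$$\frac{c+2}{1+cs-(c+1)s^2}-\frac{c+2}{1+cs}\ge0 .$$
Comparison with (A.2) yields $v_j\le u_j/(1+cu_j)$, that is, $1/v_j\ge1/u_j+c$.

For $j<k$, the midpoint condition reads $t_jv_j=t_{j+1}u_{j+1}=(t_{j+1}-t_j)/2$. Hence $1/u_{j+1}=1/v_j+2$, and induction gives $1/v_j\ge2\kappa j-1$. Therefore
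$$\frac1{t_1}=(1+v_k)\prod_{j<k}(1+2v_j)\le\frac{2\kappa k}{2\kappa k-1}\prod_{j<k}\frac{2\kappa j+1}{2\kappa j-1}.$$
The functions $-\log(1-x)$ and $\log\frac{1+x}{1-x}$ are strictly convex on $[0,1)$ and vanish at $0$. Each thus satisfies $f(x/\kappa)<f(x)/\kappa$ for $0<x<1$. It follows that
$$\frac1{t_1}<\left(\frac{2k}{2k-1}\prod_{j<k}\frac{2j+1}{2j-1}\right)^{1/\kappa}=(2k)^{1-\alpha},$$
so $2nt_1>(2n)^\alpha$.

For the other bound, $v_j<u_j$ implies that the lengths $t_jv_j$ decrease in $j$. Hence $1\le t_1\{1+(2n-1)v_1\}\le nt_1(1+v_1)$, using $v_1<1$. By (A.2),
$$v_1^q<q\int_0^1s^{q-1}(1-s)^a\,ds=\prod_{i=1}^a\Big(1+\frac qi\Big)^{-1}\le\bar v^{\,q}.$$
Thus $2nt_1>2/(1+\bar v)$. ∎

*Proof (Theorem 1).* Suppose there are counterexamples $(\nu,\mathcal D)$ along a sequence $\delta\to0$. The body $\mathcal X_\delta$ contains the segment $\{(0,\dots,0,t):0\le t\le1\}$ and lies within $\delta\sqrt p$ of it. Hence $h_n(\mathcal X_\delta)\le1/(2n)+\delta\sqrt p$.

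Pass to a subsequence along which every $m_i$ converges to a point of this segment. Let $t_1<\dots<t_k$ be the distinct last coordinates of the limits, and let $I_j$ be the set of indices with limit $t_j$. Define $b_j$ as in Lemma 1.

Sum the last coordinate of (2) over $i\in I_j$. The integrands differ uniformly by $o(1)$ from the bounded continuous function $|x_p-t_j|^{q-2}(x_p-t_j)$. Fix $\xi>0$. For small $\delta$, a point whose last coordinate is farther than $\xi$ from $b_1,\dots,b_{k-1}$ lies in $\bigcup_{i\in I_j}V_i$ exactly when $x_p\in[b_{j-1},b_j]$. Also, the law of $x_p$ converges weakly to the atomless law with density $pt^{p-1}$.

Letting $\delta\to0$ and then $\xi\to0$ gives (A.1). Since $h(\mathcal D)\ge d(0,\mathcal D)\to t_1$, Lemma 1 gives $\liminf h(\mathcal D)/h_n(\mathcal X_\delta)\ge2nt_1>\gamma$, a contradiction. ∎

### Proof of Theorem 2

We use two consequences of $\nu$-optimality. First, comparison with a minimax design gives
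$$\int d(x,\mathcal D)^q\,d\nu\le r^q. \tag{A.3}$$
Second, suppose $\mathcal D'\subseteq\mathcal X$ has at most $n-1$ points, and $d(\cdot,\mathcal D')^q\le d(\cdot,\mathcal D)^q+\phi$ on $\mathcal X$ with $\phi\ge0$. Suppose also that $y\in\mathcal X$ and $d(x,\mathcal D)^q-\|x-y\|^q\ge g$ on a set $T\subseteq\mathcal X$. Passing from $\mathcal D$ to $\mathcal D'\cup\{y\}$ lowers the integrand of (1) by at least $g$ on $T$, and raises it by at most $\phi$ elsewhere. Therefore
$$g\,\nu(T)\le\int\phi\,d\nu. \tag{A.4}$$

**Lemma 2.** *If $\sigma>2r$ and $Z\subseteq\mathcal X$ is $\sigma$-separated with $|Z|\ge2$, then $|Z|\le4nr/(\sigma-2r)$.*

*Proof (Lemma 2).* From each point of $Z$, draw a segment of length $\sigma/2-r$ toward another point of $Z$. These segments lie in $\mathcal X$ and are more than $2r$ apart. No ball of a minimax covering meets two of them, and each requires at least $(\sigma-2r)/(4r)$ balls. ∎

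Simply deleting a design point costs a factor exponential in $q$, which would prevent $K\to1$. The next lemma frees a point by rebuilding the design inside a slab. The protective layer around the slab adapts the "firewall" device of quantization theory (Graf and Luschgy, 2000).

**Lemma 3.** *Suppose $\Lambda>2\tau$. For every $n$-point design $\mathcal D$, there are a set $\mathcal D'\subseteq\mathcal X$ of at most $n-1$ points and a function $\phi\ge0$ such that $d(\cdot,\mathcal D')^q\le d(\cdot,\mathcal D)^q+\phi$ on $\mathcal X$ and*
$$\int\phi\,d\mu\le\frac{4e\,p\,\tau\,n}{\Lambda^2}\,r^q .$$

*Proof (Lemma 3).* Put the origin at one end of a diameter, and let $\ell$ be the coordinate along that diameter, so that $\ell(\mathcal X)=[0,L]$. By Brunn's theorem, the density $f$ of $\ell$ under $\mu$ has $f^{1/(p-1)}$ concave. Comparing this concave function with the tent under its maximum gives $f\le p/L$.

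We first build a slightly coarser covering with fewer points. Consider the part of the diameter where $\ell>(1-1/\tau)L+2r$. At least $\Lambda/\tau-1\ge s:=\Lambda/(2\tau)$ balls of a minimax covering meet it, and none of these meets $(1-1/\tau)\mathcal X$. Discard them, dilate the others by $(1-1/\tau)^{-1}$, and project their centers onto $\mathcal X$. We obtain $M\subseteq\mathcal X$ with
$$|M|\le n-s,\qquad h(M)\le r':=\frac r{1-1/\tau}.$$
Since $q+1\le\tau-1$, we have $(r')^{q+1}\le e\,r^{q+1}$.

Put $W=4r'n/s-2r'>0$ and $U_z(t)=\{x:z-t\le\ell(x)\le z+W+t\}$. Counting with multiplicity,
$$\int_{\mathbb R}|M\cap U_z(2r')|\,dz\le(n-s)(W+4r')<nW=\int_{\mathbb R}|\mathcal D\cap U_z(0)|\,dz .$$
So for some $z$, the set
$$\mathcal D'=\big(\mathcal D\setminus U_z(0)\big)\cup\big(M\cap U_z(2r')\big)$$
has at most $n-1$ points.

If $x\in\mathcal X\cap U_z(r')$, then $d(x,\mathcal D')\le r'$. Now let $x\in\mathcal X\setminus U_z(r')$, with nearest point $m\in\mathcal D$. If $m$ was removed, the segment from $x$ to $m$ crosses the boundary of $U_z(r')$ at some $y\in\mathcal X$ with $\|y-m\|\ge r'$. Then
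$$d(x,\mathcal D')\le\|x-y\|+r'\le\|x-m\|.$$
Thus distances do not increase outside $U_z(r')$, and we may take $\phi=(r')^q\,1_{U_z(r')}$. Its integral is at most
$$(r')^q\,\frac{p\,(W+2r')}L=\frac{4(r')^{q+1}np}{sL}\le\frac{4e\,p\,\tau\,n}{\Lambda^2}\,r^q. \qquad ∎$$

*Proof (Theorem 2).* The lower bound follows from Theorem 1. For the upper bound, let $\mathcal D$ be $\mu$-optimal, and put $H=\beta^{-p}(1-\beta)^{-q}$. The set
$$S=x_0+\frac{\beta R}L(\mathcal X-x_0)\subseteq\mathcal X$$
has $\mu(S)=(\beta R/L)^p$, and $d(\cdot,\mathcal D)\ge(1-\beta)R$ on $S$.

*Case 1: $\Lambda\le2\tau$.* By (A.3), $R^\tau/(HL^p)\le r^q$. Hence
$$(R/r)^\tau\le H(2\Lambda)^p\le4\tau H(2n)^{p-1}.$$

*Case 2: $\Lambda>2\tau$.* Let $\sigma=(1-\beta)L/2=q\Lambda r/\tau>4r$, and take a maximal $\sigma$-separated subset of $\mathcal X$, of size $k$. As $\sigma<L/2$, we have $k\ge2$, and Lemma 2 gives $k\le8nr/\sigma\le4\tau n/\Lambda$. If $p=2$, then $\sigma\ge L/4$, and comparing areas also gives $k\le(1+2L/\sigma)^2\le81$.

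The image of this subset in $S$ covers $S$ with radius at most $(1-\beta)R/2$. So for some $y\in S$, the set $T=S\cap B(y,(1-\beta)R/2)$ has $\mu(T)\ge\mu(S)/k$. Apply (A.4) with Lemma 3 and $g=\frac34\{(1-\beta)R\}^q$. This gives
$$\frac3{4k}\,\frac{R^\tau}{HL^p}\le\frac{4e\,p\,\tau\,n}{\Lambda^2}\,r^q,\qquad\text{so}\qquad (R/r)^\tau\le14.5\,k\,p\,\tau\,n\,H\,2^p\Lambda^{p-2}.$$
For $p\ge3$, the bounds $k\le4\tau n/\Lambda$ and $\Lambda\le n$ make this at most $116\,\tau^3H(2n)^{p-1}$. For $p=2$, the bounds $k\le81$ and $\tau\ge4$ make it at most $4698\,\tau H(2n)\le300\,\tau^3H(2n)$.

In both cases $R/r\le(300\,\tau^3H)^{1/\tau}(2n)^\alpha=K(2n)^\alpha$. Finally, $H^{1/\tau}\le2$, and $(300\,\tau^3)^{1/\tau}<12$ for $\tau\ge4$. If $q/p\to0$ or $\infty$, then $\tau\to\infty$ and $\beta\to1$ or $0$, so both factors tend to $1$. ∎

### Proof of Corollary 1

Since $\tau=p/\beta$, we have $\log K=O(\beta\log(e/\beta))$. Theorem 2 then gives $\log\rho=O(\beta\log(2en/\beta))$. This is at most $\epsilon/2\le\log(1+\epsilon)$ when $\beta\le\epsilon/\{C\log(n/\epsilon)\}$ and $C$ is large, which proves sufficiency.

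Conversely, suppose $\rho\le1+\epsilon$, and put $a=p-1$. From $(2n)^\alpha\le1+\epsilon$ we get $p+q\ge a\log(2n)/\epsilon\ge3p$. Hence
$$q\ge\frac{2a}{3\epsilon}\log(2n)\ge\frac{0.4\,a}\epsilon .$$
From $2/(1+\bar v)\le1+\epsilon$ we get $\bar v\ge(1-\epsilon)/(1+\epsilon)\ge e^{-3\epsilon}$. Hence
$$q\ge\frac a{3\epsilon}\log\Big(1+\frac qa\Big)\ge\frac a{3\epsilon}\log\Big(1+\frac{0.4}\epsilon\Big).$$
Together these give $q\ge c\,(p/\epsilon)\log(n/\epsilon)$.

For the last claim, $q/p\to\infty$, so $K\to1$ and $\alpha\log(2n)\to1/b$. ∎

### Proof of Theorem 3

The next lemma follows the proof of Theorem 2 in Graf et al. (2008). Lemma 2 supplies an absolute constant in place of their asymptotic estimates.

**Lemma 4.** *For any distribution $\nu$ on $\mathcal X$ and any $\nu$-optimal $n$-point design,*
$$R^q\,\nu\big(B(x_0,R/3)\big)\le(33r)^q/n .$$

*Proof (Lemma 4).* If $n=1$, then $R\le2r$ and the claim is clear. Let $n\ge2$, and fix a nearest-point partition $V_1,\dots,V_n$. By Lemma 2 with $\sigma=10r$, at least $n/2$ design points have another design point within $10r$. Deleting such a point $m_i$ is allowed in (A.4) with
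$$\phi_i=\{d(\cdot,\mathcal D)+10r\}^q\,1_{V_i}.$$
By (A.3) and Minkowski's inequality, $\sum_i\int\phi_i\,d\nu\le(11r)^q$. So one of these points has $\int\phi_i\,d\nu\le2(11r)^q/n$. Now use (A.4) with $y=x_0$, $T=\mathcal X\cap B(x_0,R/3)$ and $g=(2^q-1)(R/3)^q\ge2(R/3)^q$. ∎

*Proof (Theorem 3).* Shrinking $\mathcal X$ toward $x_0$ gives $\mu(B(x_0,R/3))\ge\{R/(3L)\}^p$. Also $n\omega_pr^p\ge\operatorname{vol}\mathcal X$. By Lemma 4,
$$(R/r)^\tau\le33^q\,\frac{(3L)^p\omega_p}{\operatorname{vol}\mathcal X}.$$
The fraction is $6^p$ for the ball and at most $15^p$ for the hypercube. For $A_p$, which has $L=\sqrt p$ and volume $1/p!$, it is at most $(15p)^p$. This proves all the upper bounds.

Now let $\mathcal X=A_p$, and consider the grid
$$G_k=\Big\{\tfrac1k\big(i_1-\tfrac12,\dots,i_p-\tfrac12\big):1\le i_1\le\dots\le i_p\le k\Big\}\subseteq A_p .$$
It satisfies
$$h(G_k)\le\frac{\sqrt p}{2k},\qquad |G_k|=\binom{k+p-1}p\le\Big\{\frac{e(k+p-1)}p\Big\}^p. \tag{A.5}$$

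If $n=1$, then $R\ge\sqrt p/2$ proves the first claim of (b). Let $n\ge2$, and put $s=n^{-1/p}/(10\sqrt p)$. Then
$$\mu\{d(\cdot,\mathcal D)\le s\}\le n\,p!\,\omega_ps^p\le2^{-p}\le\tfrac14 .$$
With $k=\lceil10pn^{1/p}\rceil$, (A.5) covers $A_p$ by at most $30^pn$ balls of radius $s/2$. For one center $y$, the set $T=A_p\cap B(y,s/2)\cap\{d(\cdot,\mathcal D)>s\}$ has $\mu(T)\ge\frac34\,30^{-p}/n$. On $T$ we may take $g=\frac34s^q$.

Let $m_1$ be a design point nearest to the origin. Its cluster $V_1$ lies in $B(m_1,R)\subseteq B(0,2R)$. The cone $\{0\le x_1\le\dots\le x_p\}$ occupies a fraction $1/(2^pp!)$ of each ball about the origin. Hence
$$\mu(V_1)\le\omega_pR^p\le(5R/\sqrt p)^p .$$
The midpoint between $m_1$ and its nearest other design point has $m_1$ as a nearest design point. These two points are therefore at most $2R$ apart. So deleting $m_1$ is allowed in (A.4) with $\phi=(3R)^q\,1_{V_1}$, and
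$$\frac{s^q}{2n\,30^p}\le(3R)^q\Big(\frac{5R}{\sqrt p}\Big)^p .$$
It follows that $R^\tau\ge150^{-\tau}p^{(p-q)/2}n^{-\tau/p}$, that is, $R\ge p^{\beta-1/2}n^{-1/p}/150$.

Finally, let $n\ge6^p$ and $k=\lceil pn^{1/p}/(2e)\rceil$. Then (A.5) gives $|G_k|\le(n^{1/p}/2+e)^p\le n$, so $r\le e\,p^{-1/2}n^{-1/p}$. Thus $R/r\ge p^\beta/(150e)\ge p^\beta/408$. ∎

### Proof of Theorem 4

Let $y_0$ be an endpoint of a diameter, and let $F_0=\{y_0\}$. For $k=1,\dots,p$, choose $y_k\in\mathcal X$ farthest from $F_{k-1}$, call its distance $w_k$, and let $F_k$ be the affine hull of $y_0,\dots,y_k$. Then
$$L=w_1\ge\dots\ge w_p>w_{p+1}:=0,$$
and $\mathcal X$ lies within $w_{k+1}$ of $F_k$. Put $\theta_k=4^{-k}w_k$, and let $c_k$ be the average of $y_0,\dots,y_k$. The following triangular estimate is of a kind familiar from greedy approximation (Binev et al., 2011).

**Lemma 5.** *For $1\le k\le p$, we have $F_k\cap B(c_k,\theta_k)\subseteq\mathcal X$.*

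*Proof (Lemma 5).* Let $f_1,\dots,f_k$ be the Gram–Schmidt orthonormalization of $y_1-y_0,\dots,y_k-y_0$. The quantity $|\langle y_j-y_0,f_i\rangle|$ is $0$ for $j<i$, equals $w_i$ for $j=i$, and is at most $w_i$ for $j>i$.

Let $z=\sum_{j=1}^k\lambda_j(y_j-y_0)$ with $\|z\|\le\theta_k$. Taking the inner product with $f_i$ gives
$$|\lambda_i|\le4^{-k}+\sum_{j>i}|\lambda_j| .$$
Hence $\sum_j|\lambda_j|\le2^{-k}\le1/(k+1)$. All barycentric coordinates of $c_k+z$ with respect to $y_0,\dots,y_k$ are therefore nonnegative. ∎

*Proof (Theorem 4).* We define two families of distributions on $\mathcal X$.

- For $1\le k\le p$, let $Y_k$ be the orthogonal projection of $\mathcal X$ onto $F_k$. Draw a point uniformly from the $k$-dimensional body $\tilde Y_k=c_k+2(Y_k-c_k)$, and move it to the nearest point of $\mathcal X$. Call the resulting distribution $\nu_k$.
- For $1\le k<p$ and $0\le j\le2k+1$, let $Z_{k,j}$ be a maximal $(3\cdot2^j\theta_{k+1})$-separated subset of $\mathcal X$. Let $\nu_{k,j}$ be uniform on $Z_{k,j}$.

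The measure $\sum_k7^{-k}\big(\nu_k+\sum_j\nu_{k,j}\big)$ has mass at most $\sum_{k\ge1}(2k+3)7^{-k}=8/9$. Let $\nu$ be its normalization, so that $\nu\ge7^{-k}\nu_k$ and $\nu\ge7^{-k}\nu_{k,j}$. This construction involves neither $n$ nor $q$.

Fix $x\in\mathcal X$ and $n\ge1$, and put $t=56r$. We show that $\nu(B(x,4t))\ge1/n$. If $t>\theta_1=L/4$, the ball contains $\mathcal X$. Otherwise there is a $k\in\{1,\dots,p\}$ with $\theta_{k+1}<t\le\theta_k$.

*Case 1: $t\ge w_{k+1}$.* Let $x'\in Y_k$ be the projection of $x$, so that $\|x-x'\|\le t$. If $z$ is parallel to $F_k$ and $\|z\|\le t$, then $c_k+z\in Y_k$ by Lemma 5. The midpoint of $x'$ and $c_k+z$ is then in $Y_k$, which means that $x'+z\in\tilde Y_k$.

Thus $F_k\cap B(x',t)$ lies in $\tilde Y_k\cap B(x,2t)$. The nearest-point map onto $\mathcal X$ does not increase distances to $x$. Projecting a minimax covering gives $\operatorname{vol}_k(Y_k)\le n\omega_kr^k$. Therefore
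$$\nu_k\big(B(x,2t)\big)\ge\frac{\omega_kt^k}{2^k\,n\,\omega_kr^k}\ge\frac{7^k}n .$$

*Case 2: $t<w_{k+1}$.* Here $k<p$ and $w_{k+1}=2^{2k+2}\theta_{k+1}$. Choose $0\le j\le2k+1$ so that $s=2^j\theta_{k+1}$ satisfies $s\le t<2s$. Then $28r<s\le\theta_k$.

Let $P$ be a maximal $4r$-separated subset of $F_k\cap B(c_k,s)$. By Lemma 5, $P\subseteq\mathcal X$, and comparing volumes gives $|P|\ge\{s/(4r)\}^k\ge7^k$.

Consider the midpoints $(z+y)/2\in\mathcal X$, for $z\in Z_{k,j}$ and $y\in P$. Two with the same $z$ are more than $2r$ apart. Two with different $z$ are more than $(3s-2s)/2>2r$ apart. Each ball of a minimax covering thus contains at most one of them, so $|Z_{k,j}|\,|P|\le n$. Since some point of $Z_{k,j}$ is within $3s$ of $x$,
$$\nu_{k,j}\big(B(x,3t)\big)\ge\frac1{|Z_{k,j}|}\ge\frac{7^k}n .$$

In both cases $\nu(B(x,224r))\ge1/n$, so $\nu$ is a covering distribution with constant 224.

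Finally, suppose a $\nu$-optimal design had $R>672r$. Then $\nu(B(x_0,R/3))\ge1/n$, and Lemma 4 would give $R\le33r$, a contradiction. ∎
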